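\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\law}{law}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\f}{\bm{f}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\U}{\bm{U}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Decay of Matrix $\Phi$-Entropies on Central Markov Semigroups]{Exponential Decay of Matrix $\Phi$-Entropies on Central Markov Semigroups from the Scalar Modified Log-Sobolev Inequality}
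\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Cheng, Hsieh and Tomamichel identifies the decay rate of a matrix $\Phi$-entropy along a Markov semigroup with the best constant in a matrix $\Phi$-Sobolev inequality. We bound this constant by a scalar one for semigroups driven by conjugation-invariant noise on a compact metrizable group. The state space is either the group itself, with no reversibility assumed, or a homogeneous space on which the semigroup is reversible. If real-valued functions satisfy the modified logarithmic Sobolev inequality with constant $C$, then every subadditive matrix $\Phi$-entropy decays by the factor $\mathrm{e}^{-t/(9C)}$, for matrices of every size. For $\Phi(u)=u\log u$, the scalar and matrix constants therefore agree within a factor of $9$. The result covers every translation-invariant jump process on a Boolean hypercube or on any other finite abelian group.

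As an application, we show that the complete modified log-Sobolev constant of any Pauli noise semigroup, with arbitrarily correlated errors, is within a factor of $9$ of the constant of its classical error process. We also bound the convergence of the Holevo quantity of quantum ensembles under these evolutions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

How quickly a Markov process forgets its initial state can often be read from a functional inequality. Let $\{\sP_t\}_{t\ge0}$ be a Markov semigroup with generator $\sL$ and invariant probability measure $\mu$. The \emph{modified logarithmic Sobolev inequality} for positive real-valued functions,
\begin{equation}\label{eq:mlsi}
\Ent(f)\triangleq\E_\mu[f\log f]-\E_\mu[f]\log\E_\mu[f]\le-C\,\E_\mu[(\log f)\,\sL f],
\end{equation}
holds exactly when $\Ent(\sP_tf)\le\mathrm{e}^{-t/C}\Ent(f)$ for all such $f$ and all $t\ge0$. Chafa\"i \cite{Cha04} treated other convex functions $\Phi$ in place of $u\log u$.

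Cheng, Hsieh and Tomamichel \cite[Theorem 12]{CHT} carried this equivalence over to the matrix $\Phi$-entropy $H_\Phi$ of Chen and Tropp \cite{CT14}. They proved that
\begin{equation}\label{eq:sobolev}
H_\Phi(\f)\le-C\,\Tr\E_\mu\big[\Phi'(\f)\,\sL\f\big]
\end{equation}
holds for all suitable matrix-valued functions $\f$ if and only if
\begin{equation}\label{eq:decay}
H_\Phi(\sP_t\f)\le\mathrm{e}^{-t/C}H_\Phi(\f),\qquad t\ge0,
\end{equation}
does. Their theorem leaves a separate non-commutative inequality to be proved for each $\Phi$ and each matrix size $d$. When $\Phi(u)=u\log u$, the scalar inequality \eqref{eq:mlsi} is necessary. We ask whether it is also sufficient, with a loss that depends on neither $d$ nor the state space.

We answer this question for \emph{central} semigroups, in which the state is moved by a random element of a compact group whose law is invariant under conjugation (Definition~\ref{defn:central}). Our contributions are as follows.
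\begin{enumerate}
\item Suppose that a central semigroup acts on the group itself, or acts reversibly on a homogeneous space. Then \eqref{eq:mlsi} with constant $C$ implies \eqref{eq:sobolev} and \eqref{eq:decay} with constant $9C$, for every $d$ and every $\Phi$ whose matrix entropy is subadditive (Theorem~\ref{theo:main} and Corollary~\ref{coro:main}). For a non-reversible central semigroup on a homogeneous space, the same conclusion holds if \eqref{eq:mlsi} is assumed for the adjoint semigroup.

\item The main step concerns a single central kernel. If its adjoint contracts scalar entropy by a factor $\eta$, then the kernel contracts all these matrix entropies by a factor $O(1/\log(1/\eta))$ as $\eta\to0$ (Theorem~\ref{theo:kernel}).

\item For every Pauli noise semigroup, the complete modified log-Sobolev constant lies between $C$ and $9C$, where $C$ is the scalar constant of the error process (Corollary~\ref{coro:pauli}). We also obtain convergence rates for the Holevo quantity (Proposition~\ref{prop:quantum} and Corollary~\ref{coro:mixing}).
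\end{enumerate}

\subsection{Related Work}

For the variance, scalar and matrix inequalities hold with the same constant \cite{GKS20,HT20}. For $u\log u$, validity of \eqref{eq:sobolev} uniformly in $d$ is called the \emph{complete} modified log-Sobolev inequality. It was introduced by Gao, Junge and LaRacuente \cite{GJL20}, and Gao and Rouz\'e \cite{GR22} proved it for all finite-dimensional GNS-symmetric semigroups.

The closest results to ours are those of Brannan, Gao and Junge \cite{BGJ22} and of Gao, Junge, LaRacuente and Li \cite{GJLL}. The former combine monotonicity of the Fisher information, which holds for central semigroups, with a bound on the $L^\infty$ mixing time. The latter bound the complete constant of any reversible semigroup by a multiple of its $L^\infty$ mixing time. On a finite space, they deduce a bound by the ordinary log-Sobolev constant times a factor of order $\log\log(1/\min_x\mu(x))$. Both of these bounds can exceed the constant in \eqref{eq:mlsi} by an unbounded factor, even for central semigroups. Within this class, we remove the factor that depends on the state space and weaken the hypothesis to the necessary one.

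Recent bounds for quantum semigroups use conditional hyperboundedness \cite{GW26} or the index of the limiting conditional expectation \cite{GG26}. A comparison between an inequality and its matrix version is not automatic. Wang and Gohari \cite{WG26} give channels whose matrix $\Phi$-contraction coefficient exceeds the scalar one. Liu, Wan and Wu \cite{LWW26} give a primitive quantum semigroup with no complete modified log-Sobolev inequality.

Several ideas in the proof have known sources. The profile $b$ of Section~\ref{sec:main} is a variant of the information curve of Witsenhausen and Wyner \cite{WW75}. Proposition~\ref{prop:two} uses conditionally independent copies in the manner of Zhang and Yeung \cite{ZY98}, and its conditional measures are analogous to the fibres in \cite{GGMT25}. Proposition~\ref{prop:loss} is an integrated form of the Fisher monotonicity in \cite{BGJ22}, and goes back in the scalar case to Kaimanovich and Vershik \cite{KV83}. The passage to quantum channels is the transference method of \cite{GJL20,BJLRS21}. The new step is the comparison of two profiles in Proposition~\ref{prop:profile}, whose errors can be summed over all scales.

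\medskip
Section~\ref{sec:prelim} collects the entropy inequalities that we use, and Section~\ref{sec:semigroup} introduces central semigroups. The main results are proved in Section~\ref{sec:main}. Sections~\ref{sec:quantum} and~\ref{sec:jump} apply them to quantum noise and to jump processes. Section~\ref{sec:diss} describes what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Matrix $\Phi$-Entropies}

We write $\mathbb{M}_d^+$ for the positive semi-definite $d\times d$ matrices. Logarithms are natural, and random variables take values in Polish spaces. Let $\Phi:[0,\infty)\to\mathbb{R}$ be continuous and convex. For a bounded random matrix $\Z\in\mathbb{M}_d^+$ and a random variable $U$, put
\[
H_\Phi(\Z)\triangleq\Tr\big[\E\Phi(\Z)-\Phi(\E\Z)\big],\qquad
H_\Phi(\Z|U)\triangleq\E\Tr\big[\Phi(\Z)-\Phi(\E[\Z|U])\big].
\]
Thus our conditional entropy is already averaged over $U$. We write $\Ent$ for $H_\Phi$ when $\Phi(u)=u\log u$. The definitions and the convexity of $\Tr\Phi$ give
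\begin{equation}\label{eq:chain}
H_\Phi(\Z)=H_\Phi(\Z|U)+H_\Phi(\E[\Z|U]),\qquad 0\le H_\Phi(\Z|U,V)\le H_\Phi(\Z|U).
\end{equation}

\begin{defn}[Admissible Functions]
A continuous convex function $\Phi$ is \emph{admissible} if, for every $d$ and every bounded $\Z\in\mathbb{M}_d^+$ that is a function of two independent random variables $U$ and $V$,
\begin{equation}\label{eq:sub}
H_\Phi(\Z)\le H_\Phi(\Z|U)+H_\Phi(\Z|V).
\end{equation}
\end{defn}

The functions $u\log u$ and $u^p$, $1\le p\le2$, are admissible \cite[Theorem 2.5]{CT14}. By \eqref{eq:chain}, inequality \eqref{eq:sub} can also be written as
\begin{equation}\label{eq:sub2}
H_\Phi(\E[\Z|U])\le H_\Phi(\Z|V).
\end{equation}

\subsection{Classical Relative Entropy}

Let $D(\cdot\|\cdot)$ be the relative entropy of probability measures, and let $I(X;O)=\E D(\law(X|O)\|\law(X))$ be the mutual information. We use the weak lower semicontinuity of $D$, the data processing inequality, and two further standard facts. If $\lambda$ is a random probability measure and $\pi$ is a fixed one, then
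\begin{equation}\label{eq:comp}
\E D(\lambda\|\pi)=\E D(\lambda\|\E\lambda)+D(\E\lambda\|\pi).
\end{equation}
If $O_1,\dots,O_k$ are conditionally independent given $X$, then
\begin{equation}\label{eq:info}
I(X;O_1,\dots,O_k)\le\sum_{i=1}^kI(X;O_i).
\end{equation}

\section{Central Markov Semigroups on Matrix-Valued Functions}\label{sec:semigroup}

Let $G$ be a compact metrizable group with identity $e$ and Haar probability measure $m$. Finite groups are included. Let $K$ be a closed subgroup, and equip $\Omega=G/K$ with its $G$-invariant probability measure $\mu$.

Write $\cP$ for the probability measures on $G$, with the weak topology. For $\lambda,\nu\in\cP$, the convolution $\lambda*\nu$ is the law of $NX$ for independent $N\sim\lambda$ and $X\sim\nu$. The laws of $N^{-1}$, $gN$ and $Ng$ are denoted by $\check\lambda$, $g\lambda$ and $\lambda g$. A measure $\kappa$ is \emph{central} if $g\kappa=\kappa g$ for all $g\in G$. On an abelian group every measure is central.

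We identify functions and measures on $\Omega$ with right-$K$-invariant ones on $G$. This sends $\mu$ to $m$ and preserves entropies. The right-$K$-invariant elements of $\cP$ form a set $\cP_K$, and $\lambda*\nu\in\cP_K$ whenever $\nu\in\cP_K$.

\begin{defn}[Central Kernels and Semigroups]\label{defn:central}
A \emph{central kernel} on $\Omega$ and its adjoint are the operators
\[
\sP\f(x)=\int_G\f(gx)\,\kappa(\mathrm{d}g),\qquad
\sP^*\f(x)=\int_G\f(g^{-1}x)\,\kappa(\mathrm{d}g),
\]
where $\kappa\in\cP$ is central. A \emph{central semigroup} $\{\sP_t\}_{t\ge0}$ consists of the kernels of a weakly continuous family of central measures with $\kappa_0=\delta_e$ and $\kappa_s*\kappa_t=\kappa_{s+t}$. It is \emph{reversible} if $\sP_t=\sP_t^*$ on $\Omega$ for all $t$.
\end{defn}

Examples are all L\'evy processes on compact metrizable abelian groups, continuous-time random walks generated by conjugacy classes of a finite group, and heat semigroups of bi-invariant metrics on compact connected Lie groups. Their projections to homogeneous spaces are also central.

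For $\f:\Omega\to\mathbb{M}_d^+$, the entropy $H_\Phi(\f)$ is taken with respect to $\mu$. Let $C_{\Phi,d}(\sP)$ be the infimum of all $C>0$ for which \eqref{eq:decay} holds for every continuous $\f:\Omega\to\mathbb{M}_d^+$, with $\inf\emptyset=\infty$. When $\Phi$ is continuously differentiable on $(0,\infty)$, this is also the best constant in \eqref{eq:sobolev} over positive definite $\f$ in the domain of $\sL$ \cite[Theorem 12]{CHT}. For $\Phi(u)=u\log u$ we write $C_d(\sP)$. Thus $C_1(\sP)$ is the best constant in \eqref{eq:mlsi}.

\begin{prop}\label{prop:adjoint}
If a central semigroup is reversible, or if $\Omega=G$, then $C_1(\sP^*)=C_1(\sP)$.
\end{prop}
\begin{proof}
Only the case $\Omega=G$ needs an argument. The map $Jf(x)=f(x^{-1})$ preserves entropy, and centrality gives
\[
J\sP_tJf(x)=\int f(xg^{-1})\,\kappa_t(\mathrm{d}g)=\int f(g^{-1}x)\,\kappa_t(\mathrm{d}g)=\sP_t^*f(x).\qedhere
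\]
\end{proof}

The next proposition turns a contraction at one time into a decay estimate with no prefactor.

\begin{prop}\label{prop:loss}
Let $\{\sP_t\}$ be central, let $\Phi$ be admissible, and let $T>0$. If $H_\Phi(\sP_T\f)\le\frac12H_\Phi(\f)$ for all continuous $\f:\Omega\to\mathbb{M}_d^+$, then $C_{\Phi,d}(\sP)\le2T$.
\end{prop}
\begin{proof}
Let $N\sim\kappa_\tau$ and $N'\sim\kappa_s$ be independent. By the invariance of $\mu$, the entropy lost in time $\tau$ is
\[
\ell_\tau(\f)\triangleq H_\Phi(\f)-H_\Phi(\sP_\tau\f)=\int H_\Phi\big(\f(Nx)\big)\,\mu(\mathrm{d}x)\ge0.
\]
Since $\sP_s\f(Nx)=\E[\f(N'Nx)|N]$, inequality \eqref{eq:sub2} yields
\[
\ell_\tau(\sP_s\f)\le\iint H_\Phi\big(\f(gNx)\big)\,\mu(\mathrm{d}x)\,\kappa_s(\mathrm{d}g)=\ell_\tau(\f).
\]
The last equality holds because $gN$ and $Ng$ have the same law and $\mu$ is invariant. With $\tau=T/n$ we obtain
\[
\tfrac12H_\Phi(\f)\le\ell_T(\f)=\sum_{j=0}^{n-1}\ell_\tau(\sP_{j\tau}\f)\le n\,\ell_\tau(\f).
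\]
Hence $\sP_\tau$ contracts $H_\Phi$ by $1-\frac1{2n}$, and $H_\Phi(\sP_t\f)\le(1-\frac1{2n})^{\lfloor nt/T\rfloor}H_\Phi(\f)$. Now let $n\to\infty$.
\end{proof}

\section{Main Results: From Scalar to Matrix Entropy Decay}\label{sec:main}

In Sections~\ref{ssec:profiles} and~\ref{ssec:compare} we fix an admissible $\Phi$, a continuous $\f:\Omega\to\mathbb{M}_d^+$, and a central kernel $\sP$ with measure $\kappa$. We assume that, for some $\eta>0$,
\begin{equation}\label{eq:hyp}
\Ent(\sP^*F)\le\eta\,\Ent(F)\qquad\text{for all continuous }F:\Omega\to[0,\infty).
\end{equation}
This implies
\begin{equation}\label{eq:hyp2}
D(\kappa*\nu\|m)\le\eta\,D(\nu\|m),\qquad\nu\in\cP_K.
\end{equation}
Indeed, if $\nu$ has a continuous density $F$, then $\kappa*\nu$ has density $\sP^*F$. A general $\nu$ is a weak limit of its left convolutions with continuous approximate identities. These have continuous densities and no larger relative entropy, so \eqref{eq:hyp2} follows by lower semicontinuity.

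We compare two functions of an information budget. The first records how much of $H_\Phi(\f)$ can be recovered from limited information about the state. The second records how much survives the kernel when limited information about the noise is revealed.

\subsection{Two Entropy Profiles}\label{ssec:profiles}

For $\lambda,\nu\in\cP$, write $\f[\lambda]=\int\f\,\mathrm{d}\lambda$ and define
\[
a(\lambda)\triangleq\int_G\Tr\Phi\big(\f[\gamma\lambda]\big)\,m(\mathrm{d}\gamma)-\Tr\Phi\big(\f[m]\big),
\qquad
c(\lambda,\nu)\triangleq\int_Ga(\lambda x)\,\nu(\mathrm{d}x).
\]
The functional $a$ is weakly continuous and convex. Jensen's inequality and the invariance of $m$ give
\begin{equation}\label{eq:a}
0=a(m)\le a(\lambda)\le a(\delta_e)=H_\Phi(\f),\qquad a(g\lambda)=a(\lambda)\quad(g\in G).
\end{equation}
By centrality, $\f[\gamma\kappa]=\sP\f(\gamma)$ and $a(\kappa x)=a(x\kappa)=a(\kappa)$. Therefore
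\begin{equation}\label{eq:c}
c(\kappa,\nu)=H_\Phi(\sP\f)\qquad\text{for every }\nu.
\end{equation}

\begin{defn}[Entropy Profiles]
For $R>0$, let $b(R)$ be the supremum of $\E a(\nu)$ over random measures $\nu\in\cP_K$ with $\E D(\nu\|m)\le R$. Let $h(R)$ be the supremum of $\E c(\lambda,\nu)$ over random pairs $(\lambda,\nu)\in\cP\times\cP_K$ with
\[
\E[\lambda|\nu]=\kappa,\qquad\E D(\lambda\|\kappa)\le R,\qquad\E D(\nu\|m)\le R.
\]
We call such random measures and pairs \emph{feasible} for $b(R)$ and $h(R)$, respectively.
\end{defn}

\begin{prop}\label{prop:basic}
The functions $b$ and $h$ are non-decreasing, and
\begin{equation}\label{eq:limits}
b(0^+)=0,\qquad b(\infty)=H_\Phi(\f),\qquad H_\Phi(\sP\f)\le h\le H_\Phi(\f).
\end{equation}
Moreover, for a fixed $\nu\in\cP$ and a random $\lambda'\in\cP$ with mean $\lambda$,
\begin{equation}\label{eq:gap}
\E a(\lambda'*\nu)-a(\lambda*\nu)\le\E c(\lambda',\nu)-c(\lambda,\nu).
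\end{equation}
\end{prop}
\begin{proof}
Monotonicity is clear. If $\E D(\nu_n\|m)\to0$, then $\nu_n\to m$ in probability by Pinsker's inequality. Since $a$ is bounded and continuous, $\E a(\nu_n)\to0$, which proves $b(0^+)=0$.

Next, condition $\mu$ on shrinking open neighbourhoods of the point $eK$. The resulting measures $\nu_n$ have finite relative entropy, and $\f[\gamma\nu_n]\to\f(\gamma)$ for each $\gamma$. Thus $a(\nu_n)\to H_\Phi(\f)$, and $b(\infty)=H_\Phi(\f)$ by \eqref{eq:a}. The bounds on $h$ follow from \eqref{eq:a} and \eqref{eq:c}, since $(\kappa,m)$ is always feasible.

For \eqref{eq:gap}, let $V\sim\nu$ be independent of $U=\lambda'$. Apply \eqref{eq:sub2} to $\Z=\f[\gamma\lambda'V]$, for which $\E[\Z|U]=\f[\gamma(\lambda'*\nu)]$ and $\E[\Z|V]=\f[\gamma\lambda V]$. Then integrate over $\gamma$.
\end{proof}

\subsection{Comparison of the Profiles}\label{ssec:compare}

We first realize random measures as posterior distributions. Let $X\sim m$. Given a random $\nu\in\cP_K$, let $M$ have conditional law $\nu$, with $(\nu,M)$ independent of $X$. We call
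\[
O=(XM^{-1},\nu)
\]
the \emph{observation} of $X$ built from $(\nu,M)$. The element $\Theta=XM^{-1}$ has law $m$ and is independent of $(\nu,M)$. Since $X=\Theta M$, we have
\begin{equation}\label{eq:obs}
\law(X|O)=\Theta\nu,\qquad a(\law(X|O))=a(\nu),\qquad I(X;O)=\E D(\nu\|m).
\end{equation}
Observations built from pairs $(\nu_i,M_i)$ that are independent of each other and of $X$ are conditionally independent given $X$. The law of $X$ given finitely many of them belongs to $\cP_K$. Indeed, multiplying $X$ and all the $M_i$ on the right by $k\in K$ preserves the joint law and does not change the observations.

The following proposition says that the posterior given two observations keeps most of its value when it is convolved with its own inverse.

\begin{prop}[Two Observations]\label{prop:two}
Let $\nu$ be feasible for $b(R)$. Let $O_1,O_2$ be built from independent copies $(\nu_1,M_1)$, $(\nu_2,M_2)$ of $(\nu,M)$, and put $q=\law(X|O_1,O_2)$. Then
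\[
\E D(q\|m)\le2R\qquad\text{and}\qquad\E a(\check q*q)\ge2\,\E a(\nu)-b(2R).
\]
\end{prop}
\begin{proof}
The first bound follows from \eqref{eq:info} and \eqref{eq:obs}. It implies $\E a(q)\le b(2R)$.

We now compute $\E[q|X]$. Put $\Theta_1=XM_1^{-1}$, $\xi=(M_1M_2^{-1},\nu_1,\nu_2)$ and $\pi=\law(M_1|\xi)$. The pairs $(O_1,O_2)$ and $(\Theta_1,\xi)$ determine each other, and $\Theta_1$ is independent of $(M_1,\xi)$. Hence
\[
q=\Theta_1\pi=X(M_1^{-1}\pi),\qquad\check q*q=\check\pi*\pi.
\]
The random measure $M_1^{-1}\pi$ is independent of $X$, and its conditional mean given $\xi$ is $\check\pi*\pi$. Consequently
\begin{equation}\label{eq:mean}
\E[q|X]=X\,\E[\check q*q].
\end{equation}

Fix $\gamma\in G$ and let $\Z=\f[\gamma q]$, which is a function of $(O_1,O_2)$. Apply \eqref{eq:sub} conditionally on $X$, and then \eqref{eq:chain}:
\[
H_\Phi(\Z|X)\le H_\Phi(\Z|X,O_1)+H_\Phi(\Z|X,O_2)\le H_\Phi(\Z|O_1)+H_\Phi(\Z|O_2).
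\]
By the tower property, $\E[q|O_i]=\law(X|O_i)$. Integrating over $\gamma$ and using \eqref{eq:a}, \eqref{eq:obs} and \eqref{eq:mean}, we get
\[
\E a(q)-a\big(\E[\check q*q]\big)\le2\big(\E a(q)-\E a(\nu)\big).
\]
The convexity of $a$ now gives $\E a(\check q*q)\ge2\,\E a(\nu)-\E a(q)\ge2\,\E a(\nu)-b(2R)$.
\end{proof}

\begin{prop}[Profile Inequality]\label{prop:profile}
For all $R,S>0$,
\begin{equation}\label{eq:profile}
2b(R)-b(2R)-b\big(S+\eta(2R+S)\big)\le h(2R+S)-h(S).
\end{equation}
\end{prop}
\begin{proof}
Let $\nu$ be feasible for $b(R)$, and construct $X,O_1,O_2,q$ as in Proposition~\ref{prop:two}. Let $(\lambda_0,\nu_0)$ be feasible for $h(S)$, and let $M_0$ have conditional law $\nu_0$ given $(\lambda_0,\nu_0)$. Take $(\lambda_0,\nu_0,M_0)$ independent of all the earlier variables. Define
\[
\Theta_0=XM_0^{-1},\qquad O_0=(\Theta_0,\nu_0),\qquad\lambda=\Theta_0\lambda_0\Theta_0^{-1},
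\]
\[
\cF=\sigma(O_0,O_1,O_2),\qquad\cG=\sigma(\cF,\lambda_0),\qquad\omega=\law(X|\cF)\in\cP_K.
\]

\emph{Step 1: the pair $(\lambda,\omega)$.}
Given $\nu_0$, the measure $\lambda_0$ is independent of $(X,O_0,O_1,O_2)$. It follows that $\E[\lambda_0|\cF]=\kappa$ and $\law(X|\cG)=\omega$. Since $\kappa$ is invariant under conjugation, and by \eqref{eq:info} and \eqref{eq:obs},
\begin{equation}\label{eq:pair}
\E[\lambda|\cF]=\kappa,\qquad\E D(\lambda\|\kappa)\le S,\qquad\E D(\omega\|m)\le2R+S.
\end{equation}
Also $\lambda X=\Theta_0\lambda_0M_0$, so
\begin{equation}\label{eq:step1}
\E c(\lambda,\omega)=\E a(\lambda X)=\E a(\lambda_0M_0)=\E c(\lambda_0,\nu_0).
\end{equation}

\emph{Step 2: the scalar contraction.}
Given $\cF$, the measure $\lambda*\omega\in\cP_K$ has mean $\kappa*\omega$. By \eqref{eq:comp}, data processing, \eqref{eq:hyp2} and \eqref{eq:pair},
\begin{align*}
\E D(\lambda*\omega\|m)&=\E D(\lambda*\omega\|\kappa*\omega)+\E D(\kappa*\omega\|m)\\
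&\le\E D(\lambda\|\kappa)+\eta\,\E D(\omega\|m)\le S+\eta(2R+S).
\end{align*}
Therefore
\begin{equation}\label{eq:step2}
\E a(\lambda*\omega)\le b\big(S+\eta(2R+S)\big).
\end{equation}

\emph{Step 3: revealing more of the noise.}
Conditionally on $\cG$, draw independent $N\sim\lambda$ and $X'\sim q$. Set
\[
V=NX',\qquad\lambda'=\law(N|\cG,V),\qquad q'=\law(X'|\cG,V).
\]
Then $\E[\lambda'|\cG]=\lambda$ and $\E[q'|\cG]=q$. The conditional mutual information of $N$ and $V$ given $\cG$ can be written in two ways. Together with \eqref{eq:comp}, this gives
\[
\E D(\lambda'\|\lambda)=\E D(Nq\|\lambda*q)\le\E D(Nq\|m)=\E D(q\|m)\le2R.
\]
Applying \eqref{eq:comp} once more, $\E D(\lambda'\|\kappa)=\E D(\lambda'\|\lambda)+\E D(\lambda\|\kappa)\le2R+S$. Since $\omega$ is $\cF$-measurable, we also have $\E[\lambda'|\omega]=\kappa$. Thus $(\lambda',\omega)$ is feasible for $h(2R+S)$, and
\begin{equation}\label{eq:step3}
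\E c(\lambda',\omega)\le h(2R+S).
\end{equation}

\emph{Step 4: the value that is recovered.}
The identity $N=V(X')^{-1}$ shows that $\lambda'=V\check q'$. Hence $a(\lambda'*\omega)=a(\check q'*\omega)$ by \eqref{eq:a}. Use the convexity of $a$ twice, first given $\cG$ and then given $(O_1,O_2)$. Since $\E[\omega|O_1,O_2]=q$, Proposition~\ref{prop:two} yields
\begin{equation}\label{eq:step4}
\E a(\lambda'*\omega)\ge\E a(\check q*\omega)\ge\E a(\check q*q)\ge2\,\E a(\nu)-b(2R).
\end{equation}

Finally, \eqref{eq:gap} applied conditionally on $\cG$ gives
\[
\E a(\lambda'*\omega)-\E a(\lambda*\omega)\le\E c(\lambda',\omega)-\E c(\lambda,\omega).
\]
Inserting \eqref{eq:step1}--\eqref{eq:step4}, we arrive at
\[
2\,\E a(\nu)-b(2R)-b\big(S+\eta(2R+S)\big)\le h(2R+S)-\E c(\lambda_0,\nu_0).
\]
The measure $\nu$ and the pair $(\lambda_0,\nu_0)$ were arbitrary feasible choices. Optimizing over both proves \eqref{eq:profile}.
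\end{proof}

\subsection{Contraction and Exponential Decay}

\begin{theo}[Contraction of Matrix $\Phi$-Entropies by Central Kernels]\label{theo:kernel}
Let $\sP$ be a central kernel on $\Omega=G/K$ whose adjoint satisfies the scalar inequality \eqref{eq:hyp} for some $\eta>0$. Then, for every admissible $\Phi$, every $d\ge1$ and every continuous $\f:\Omega\to\mathbb{M}_d^+$,
\[
H_\Phi(\sP\f)\le\frac{\log\big(4(1+\eta)(2+\eta)\big)}{\log(1+1/\eta)}\,H_\Phi(\f).
\]
\end{theo}
\begin{proof}
With $S=2\eta R$, inequality \eqref{eq:profile} reads
\begin{equation}\label{eq:scaled}
\big[b(R)-b(2R)\big]+\big[b(R)-b(2\eta(2+\eta)R)\big]\le h\big(2(1+\eta)R\big)-h(2\eta R).
\end{equation}
For a bounded monotone function $\psi$ on $(0,\infty)$ and $u,v>0$, Frullani's formula states that
\[
\int_0^\infty\big[\psi(uR)-\psi(vR)\big]\frac{\mathrm{d}R}{R}=\big(\psi(\infty)-\psi(0^+)\big)\log\frac uv.
\]
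To see this, note that the integrand has constant sign and that its integral over $[\varepsilon,A]$ equals $\int_v^u[\psi(As)-\psi(\varepsilon s)]\,\mathrm{d}s/s$. Integrating \eqref{eq:scaled} against $\mathrm{d}R/R$ and using \eqref{eq:limits}, we obtain
\[
H_\Phi(\f)\,\log\frac1{4\eta(2+\eta)}\le\big(H_\Phi(\f)-H_\Phi(\sP\f)\big)\log\frac{1+\eta}{\eta}.
\]
This rearranges to the claim.
\end{proof}

\begin{theo}[Exponential Decay from the Scalar Inequality]\label{theo:main}
Let $\{\sP_t\}_{t\ge0}$ be a central semigroup on $\Omega=G/K$ with $C_1(\sP^*)\le C$, where $0<C<\infty$. Then, for every admissible $\Phi$, every $d\ge1$ and every continuous $\f:\Omega\to\mathbb{M}_d^+$,
\[
H_\Phi(\sP_t\f)\le\mathrm{e}^{-t/(9C)}\,H_\Phi(\f),\qquad t\ge0.
\]
If in addition $\Phi$ is continuously differentiable on $(0,\infty)$, and $\f$ is positive definite and lies in the domain of $\sL$, then
\[
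H_\Phi(\f)\le-9C\,\Tr\E_\mu\big[\Phi'(\f)\,\sL\f\big].
\]
\end{theo}
\begin{proof}
At time $T=C\log80$, the kernel $\sP_T$ satisfies \eqref{eq:hyp} with $\eta=1/80$. For this value, $4(1+\eta)(2+\eta)<9$ and $1+1/\eta=9^2$. Theorem~\ref{theo:kernel} therefore gives $H_\Phi(\sP_T\f)\le\frac12H_\Phi(\f)$ for all continuous $\f$. By Proposition~\ref{prop:loss},
\[
C_{\Phi,d}(\sP)\le2C\log80<9C.
\]
The second inequality follows by differentiating the first at $t=0$.
\end{proof}

\begin{coro}[Equivalence of Scalar and Matrix Constants]\label{coro:main}
Let $\{\sP_t\}$ be a central semigroup that is reversible or has $\Omega=G$. Then $C_{\Phi,d}(\sP)\le9C_1(\sP)$ for all admissible $\Phi$ and all $d$. In particular,
\[
C_1(\sP)\le C_d(\sP)\le9\,C_1(\sP),\qquad d\ge1.
\]
\end{coro}
\begin{proof}
The upper bounds follow from Theorem~\ref{theo:main} and Proposition~\ref{prop:adjoint}. For the lower bound, take $\f$ to be a scalar function times the identity matrix.
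\end{proof}

\section{Quantum Ensembles under Random Unitary Noise}\label{sec:quantum}

Let $g\mapsto\U_g$ be a continuous projective unitary representation of $G$ on a finite-dimensional Hilbert space. Let $\{\kappa_t\}$ be as in Definition~\ref{defn:central}, and set
\[
\sT_t(\brho)=\int\U_g\brho\,\U_g^\dagger\,\kappa_t(\mathrm{d}g),\qquad
\sT_\infty(\brho)=\int\U_g\brho\,\U_g^\dagger\,m(\mathrm{d}g).
\]
In this section $C=C_1(\sP)$ is the scalar constant of the associated semigroup on $\Omega=G$, and we assume $0<C<\infty$. For states, $D$ denotes the Umegaki relative entropy.

A finite ensemble $\mathcal{S}=\{p(x),\brho_x\}$ has average state $\overline{\brho}=\sum_xp(x)\brho_x$ and Holevo quantity $\chi(\mathcal{S})=\sum_xp(x)D(\brho_x\|\overline{\brho})$. We write $\mathcal{S}_t=\{p(x),\sT_t(\brho_x)\}$ for $0\le t\le\infty$.

\begin{prop}\label{prop:quantum}
For every finite-dimensional reference system and every joint state $\brho$,
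\begin{equation}\label{eq:complete}
D\big((\sT_t\otimes\mathrm{id})\brho\,\big\|\,(\sT_\infty\otimes\mathrm{id})\brho\big)\le\mathrm{e}^{-t/(9C)}\,D\big(\brho\,\big\|\,(\sT_\infty\otimes\mathrm{id})\brho\big).
\end{equation}
For every ensemble with $\sT_\infty(\overline{\brho})=\overline{\brho}$,
\[
0\le\chi(\mathcal{S}_t)-\chi(\mathcal{S}_\infty)\le\mathrm{e}^{-t/(9C)}\big(\chi(\mathcal{S})-\chi(\mathcal{S}_\infty)\big).
\]
\end{prop}
\begin{proof}
Replacing $\U_g$ by $\U_g\otimes\bm{I}$, we may omit the reference system. Put $\f(g)=\U_g\brho\,\U_g^\dagger$. Centrality gives $\sP_t\f(g)=\U_g\sT_t(\brho)\U_g^\dagger$. The map $\sT_\infty$ is a trace-preserving conditional expectation, and $\sT_\infty\sT_t=\sT_\infty$. Hence
\[
\Ent(\sP_t\f)=\Tr\big[\sT_t\brho\log\sT_t\brho\big]-\Tr\big[\sT_\infty\brho\log\sT_\infty\brho\big]=D(\sT_t\brho\|\sT_\infty\brho),
\]
and \eqref{eq:complete} follows from Corollary~\ref{coro:main}.

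If $\sT_\infty$ fixes $\overline{\brho}$, then so does every $\sT_t$. The same identity then shows that
\[
\chi(\mathcal{S}_t)-\chi(\mathcal{S}_\infty)=\sum_xp(x)\,D(\sT_t\brho_x\|\sT_\infty\brho_x).
\]
Apply \eqref{eq:complete} to each term.
\end{proof}

\subsection{Pauli Noise}

For $g=(u,v)\in\mathbb{Z}_2^n\times\mathbb{Z}_2^n$, let $\U_g=\bigotimes_{i=1}^n\bm{\sigma}_X^{u_i}\bm{\sigma}_Z^{v_i}$. A Pauli noise semigroup on $n$ qubits has the generator
\[
\mathcal{L}(\brho)=\sum_{g\ne0}r(g)\big(\U_g\brho\,\U_g^\dagger-\brho\big),
\]
where the rates $r(g)\ge0$ are arbitrary and not all zero. Let $G$ be the subgroup generated by the support of $r$. The \emph{error process} is the random walk on $G$ that adds $g$ at rate $r(g)$. The \emph{complete modified log-Sobolev constant} $C_{\mathrm{cb}}$ is the least number that can replace $9C$ in \eqref{eq:complete} for all $t$, all reference systems and all states.

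\begin{coro}\label{coro:pauli}
For every Pauli noise semigroup, $C\le C_{\mathrm{cb}}\le9C$, where $C$ is the scalar modified log-Sobolev constant of its error process.
\end{coro}
\begin{proof}
The upper bound is \eqref{eq:complete}. For the lower bound, let $|\Psi\rangle$ be maximally entangled between the system and $n$ reference qubits. The vectors $|\Psi_g\rangle=(\U_g\otimes\bm{I})|\Psi\rangle$, $g\in G$, are orthonormal. For $\brho=\sum_g\nu(g)|\Psi_g\rangle\langle\Psi_g|$, the two relative entropies in \eqref{eq:complete} are $D(\kappa_t*\nu\|m)$ and $D(\nu\|m)$. Since $\nu$ is arbitrary, $C_{\mathrm{cb}}\ge C_1(\sP^*)=C$.
\end{proof}

The qubit depolarizing and phase-damping channels studied in \cite{CHT} are special cases with $n=1$. Under phase damping the Holevo quantity need not tend to zero, and Proposition~\ref{prop:quantum} controls its excess over the limiting value.

\section{Statistical Mixing by Jump Processes}\label{sec:jump}

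Let $G$ be a non-trivial finite group. Let $r:G\to[0,\infty)$ be constant on conjugacy classes, with support generating $G$. Then
\begin{equation}\label{eq:jump}
\sL\f(x)=\sum_{g\in G}r(g)\big(\f(gx)-\f(x)\big)
\end{equation}
generates a central semigroup on $\Omega=G$. Place a state $\f(x)=\brho_x$ on $\mathbb{C}^d$, $d\ge2$, at each vertex. The Holevo quantity of the uniform ensemble at time $t$ is $\Ent(\sP_t\f)$. Following \cite{CHT}, let $\tau_\chi(\epsilon)$ be the first time at which it is at most $\epsilon$.

\begin{coro}\label{coro:mixing}
For the process \eqref{eq:jump}, every initial ensemble and every $0<\epsilon<\log d$,
\[
\tau_\chi(\epsilon)\le9\,C_1(\sP)\Big(\log\log d+\log\frac1\epsilon\Big).
\]
\end{coro}
\begin{proof}
Combine Corollary~\ref{coro:main} with the bound $\Ent(\f)\le\log d$.
\end{proof}

On the Boolean hypercube $\mathbb{Z}_2^n$, the condition on conjugacy classes is vacuous. Any set of bits may flip simultaneously, at any rate. The unbiased jump process of \cite{CHT} is the case of single-bit flips at rate $1/2$.

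For a non-abelian example, let $G=S_n$ and apply a uniformly random transposition at rate one. The scalar constant is of order $n$ \cite{GQ03,BT06}, so $C_d(\sP)$ is of order $n$ uniformly in $d$. By contrast, the process makes no jump before time $t$ with probability $\mathrm{e}^{-t}$. Its $L^\infty$ mixing time is therefore at least $\log n!-O(1)$, and bounds based on that time lose a factor of order $\log n$.

\section{Discussions}\label{sec:diss}

For central semigroups that are reversible or act on the group itself, a single scalar inequality controls the decay of all admissible matrix $\Phi$-entropies. The matrices enter the proof only through the convexity of $\Tr\Phi$ and the subadditivity \eqref{eq:sub}, which is why their size plays no role. The size of the state space disappears because each profile has bounded total variation, however many scales it occupies.

Two questions are not settled here. We do not know whether the factor $9$ can be replaced by $1$. We also do not prove a comparison for general Markov chains or for general completely positive kernels. Centrality is used both in Proposition~\ref{prop:loss} and in the profile inequality, and an extension by this method would need a substitute for it in both places.

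\end{document}
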